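# Sensor Selection for Minimizing Worst-Case Prediction Error of the Median

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ out of $n$ sensors in order to predict an aggregate of all readings, when two readings can differ by at most the distance between their sensors. Das and Kempe characterized the worst-case error for the average, the maximum, the minimum, and aggregates satisfying certain concavity conditions. They asked how well the median can be handled.

We extend the characterization to all monotone aggregates, and the approximation guarantees to all order statistics. For the median, or any other rank, we give a randomized $O(\sqrt{\log k})$-approximation that samples at most $k$ sensors. With $ck$ sensors, the ratio improves to $O((\log k)^{1/(c+1)})$, so $O(k\log\log k)$ sensors suffice for a constant ratio. Under the Small-Set Expansion Hypothesis, no constant ratio is possible for the median with $O(k)$ sensors.

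## 1 Introduction

A sensor network is often deployed to report a single statistic of the field it covers. The median and other percentiles are natural choices, because a small hot spot does not distort them. Since every measurement costs energy, one would like to predict such a statistic from a few well-chosen sensors.

Das and Kempe [2] proposed a worst-case model for this task. The sensors lie in a known metric space, and an adversary chooses readings that differ by no more than the corresponding distances. For the maximum, the minimum, and a class of "0-centered" aggregates containing the average, they proved that the adversary does best by showing the same value at every sampled sensor. The error of a sample $S$ then depends only on the distances $d(i,S)$. For symmetric aggregates, selecting $S$ becomes a $k$-center or $k$-median problem. They left the median open.

**Remark 1.1** *For the median, identical readings are not the worst case, and the distances $d(i,S)$ do not determine the error within any factor. Place seven sensors at four locations with pairwise distance 1, and sample the first three locations. If the locations hold $2,2,2,1$ sensors, the error is $0$. If they hold $3,2,1,1$ sensors, the readings $0,1,1$ leave the median anywhere in $[0,1]$. Both instances have the same distances $d(i,S)$, and identical readings would reveal the median in both.*

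We obtain the following three results. Approximation ratios always compare against the best set of $k$ sensors.

1. The worst-case error of every monotone aggregate has an exact description, with no smoothness, symmetry or concavity assumption (Theorem 3.2). For the $a$-th largest reading, it equals
$$\frac12\max_{|A|=a,\ |B|=n+1-a}\ \min_{s\in S}\big(d(s,A)+d(s,B)\big).$$

2. For every order statistic and every integer $c\ge1$, one can efficiently select $ck$ sensors with ratio $O((\log k)^{1/(c+1)})$ (Theorem 3.3). This is our main result. For $c=1$, it is an $O(\sqrt{\log k})$-approximation within the original budget.

3. Under the Small-Set Expansion Hypothesis, the ratio and $c$ cannot both be constant for the median (Theorem 4.1).

### 1.1 Related Work

The closest work is [2]. Its reductions give a 2-approximation for the maximum and minimum through $k$-center [7]. For the average, they inherit all progress on $k$-median, where a ratio of $1+2/e+\varepsilon$ was recently announced [13]. These results do not cover the median, and we know of no earlier approximation guarantee for it in this model.

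Das and Kempe [3] later studied randomized sampling for the average. Gu and Rey [6] give optimal convergence rates for computing quantiles of Lipschitz functions on a cube. Our samples are non-adaptive, and we compete with the best sample for a given finite metric.

Our greedy rule resembles the one of Charikar et al. [1] for $k$-center with outliers. To choose its radius, we approximate Gromov's separation distance [5]. Laber and Murtinho [9] study a related spacing objective with size constraints. There, every point is assigned to a group, whereas here points may be left out.

Our separation algorithm follows the plan of Räcke's $O(\log n)$-approximation for Minimum Bisection [14]: use multiplicative weights to turn tree embeddings [4] into a family of trees, and run a dynamic program on each. We build the trees by a variant of the random shifts of Miller et al. [10], which Kyng et al. [8] showed to give optimal tree embeddings. We need a further property, namely control of the subtree spanned by an entire ball while the leaves stay small in a second metric. We prove it from scratch.

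Our hardness result starts from the work of Raghavendra et al. [16] on Minimum Bisection. Its last step is a pruning argument in the style of Ogiwara and Watanabe [12] and Ogihara [11].

## 2 Preliminaries and Notation

The sensors are $V=\{1,\dots,n\}$, with a rational metric $d$. As in [2], distinct sensors may be at distance 0. We write $d(A,B)=\min_{i\in A,j\in B}d(i,j)$, which is $\infty$ if either set is empty. The ball of radius $r$ around $v$ is $N_r(v)=\{u:d(u,v)\le r\}$. In asymptotic bounds, logarithms are taken to be at least 1.

An *$S$-assignment* $\mathbf x$ gives a reading to each sensor of a nonempty set $S$. It is *valid* if $|x_i-x_j|\le d(i,j)$ for all $i,j\in S$. For an aggregate $f:\mathbb R^n\to\mathbb R$, the error $E(S)$ is the least worst-case error of any rule that predicts $f$ of a valid $V$-assignment from its restriction to $S$.

Given a valid $S$-assignment $\mathbf x$, let
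$$x_i^+=\min_{s\in S}(x_s+d(i,s)),\qquad x_i^-=\max_{s\in S}(x_s-d(i,s)).$$
By the triangle inequality, both vectors are valid extensions of $\mathbf x$, and every valid extension lies between them. This gives the following fact, used throughout [2].

**Proposition 2.1** *If $f$ is non-decreasing in every variable, then $\frac12(f(\mathbf x^+)+f(\mathbf x^-))$ is an optimal prediction, and $E(S)=\frac12\sup_{\mathbf x}(f(\mathbf x^+)-f(\mathbf x^-))$, over all valid $S$-assignments.*

Thus only the choice of $S$ is difficult. Our algorithm for it relies on the following quantity.

**Definition 2.2 (separation distance)** *For a finite metric space $(C,d)$ and integers $a,b\le |C|$, let $\mathrm{Sep}(C,d;a,b)$ be the maximum of $d(A,B)$ over all $A,B\subseteq C$ with $|A|\ge a$ and $|B|\ge b$.*

## 3 Characterizing and Approximating Optimal Samples

We first identify the adversary's best strategy for order statistics, and then for all monotone aggregates. We then turn to selecting the sample.

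### 3.1 Predicting an Order Statistic

Let $f$ be the $a$-th largest reading. Put $b=n+1-a$, so that $f$ is also the $b$-th smallest reading. Define
$$\Gamma(S)=\max_{|A|\ge a,\ |B|\ge b}\ \min_{s\in S}\big(d(s,A)+d(s,B)\big).$$

**Theorem 3.1** *For every $S$, $E(S)=\frac12\Gamma(S)$. If $(A,B)$ attains $\Gamma(S)$, it is optimal for the adversary to reveal $x_s=-d(s,A)$.*

**Proof.** Given a valid $S$-assignment $\mathbf x$, let $A$ index the $a$ largest entries of $\mathbf x^+$, and let $B$ index the $b$ smallest entries of $\mathbf x^-$. For all $i\in A$, $j\in B$ and $s\in S$,
$$f(\mathbf x^+)-f(\mathbf x^-)\le x_i^+-x_j^-\le d(i,s)+d(s,j).$$
Hence $2E(S)\le\Gamma(S)$.

Conversely, let $(A,B)$ attain $\Gamma(S)$. The assignment $x_s=-d(s,A)$ is valid. It has $x_i^+\ge0$ on $A$ and $x_j^-\le-\Gamma(S)$ on $B$. So $f(\mathbf x^+)-f(\mathbf x^-)\ge\Gamma(S)$. ■

For $a=1$, we must have $B=V$, and $\Gamma(S)=\max_i d(i,S)$. This is Theorem 3.4 of [2].

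### 3.2 A general result

Let $d_S(i,j)=\min_{s\in S}(d(i,s)+d(s,j))$ be the length of a shortest route from $i$ to $j$ through the sample.

**Theorem 3.2** *If $f$ is non-decreasing in every variable, then*
$$E(S)=\tfrac12\sup\{f(\mathbf u)-f(\mathbf v):\ u_i-v_j\le d_S(i,j)\text{ for all }i,j\}.$$

**Proof.** Every pair $(\mathbf x^+,\mathbf x^-)$ satisfies the constraints. Conversely, given a feasible pair $(\mathbf u,\mathbf v)$, set $x_s=\max_i(u_i-d(i,s))$ for $s\in S$. This assignment is valid and has $\mathbf x^+\ge\mathbf u$. Moreover, $x_j^-=\max_i(u_i-d_S(i,j))\le v_j$. Monotonicity and Proposition 2.1 complete the proof. ■

With $\Delta_i=d(i,S)$, the pair $(\boldsymbol\Delta,-\boldsymbol\Delta)$ is always feasible, and the constraints with $i=j$ read $\mathbf u-\mathbf v\le2\boldsymbol\Delta$. Theorem 3.9 of [2] is the case of 0-centered $f$, for which these diagonal constraints already make that pair optimal. For the median, the remaining constraints matter.

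### 3.3 Approximation Algorithms

We return to the $a$-th largest reading. Write $\Gamma^*=\min_{1\le|S|\le k}\Gamma(S)$ and $L=\lceil\ln 4k\rceil$.

**Theorem 3.3** *There is a randomized algorithm which, given $a$, $k$, an integer $c\ge1$ and $\delta>0$, selects a set $U$ of at most $ck$ sensors such that, with probability at least $1-\delta$,*
$$E(U)\le O\big(L^{1/(c+1)}\big)\cdot\min_{1\le |S|\le k}E(S).$$
*The hidden constant is absolute. The expected running time is polynomial in the input size and $\log(1/\delta)$.*

Taking $c=1$ and $c=\lceil\log_2L\rceil$ gives the two ends of the tradeoff.

**Corollary 3.4** *For every order statistic, one can efficiently achieve*

1. *ratio $O(\sqrt{\log k})$ with $k$ sensors, and*
2. *a constant ratio with $O(k\log\log k)$ sensors.*

The proof has three parts. A greedy rule performs well when it is given a radius close to $\Gamma^*$. A separation distance tells us which radius to use. Finally, that separation distance can be approximated.

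#### 3.3.1 The greedy algorithm

For a radius $r\ge0$, build a set $G_r$ as follows. Among the sensors at distance more than $4r$ from all sensors chosen so far, choose one maximizing $|N_r(v)|$. Stop after $k$ choices, or when no sensor is eligible.

The next lemma converts a suitable adversary against $G_r$ into an adversary against every sample.

**Lemma 3.5** *Let $0\le t\le r$, $|A|\ge a$ and $|B|\ge b$. Suppose that*

1. *no ball $N_r(g)$ with $g\in G_r$ meets both $A$ and $B$, and*
2. *$d(v,A)+d(v,B)>t$ whenever $d(v,G_r)\le4r$.*

*Then $\Gamma^*>t$.*

**Proof.** Fix $S$ with $|S|\le k$. Call $s\in S$ *far* if $d(s,G_r)>4r$. If no sensor is far, condition 2 gives $\Gamma(S)>t$.

Otherwise $|G_r|=k$. Every far $s$ was eligible at every step, so $|N_r(s)|\le|N_r(g)|$ for all $g\in G_r$. Call $g\in G_r$ *free* if $d(g,S)>2r$. Each sensor of $S$ is within $2r$ of at most one point of $G_r$, and a far sensor is within $2r$ of none. We can therefore assign distinct free points $g(s)$ to the far sensors $s$.

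Let $F_A$ consist of the far sensors $s$ for which $N_r(g(s))$ misses $A$. Let $F_B$ consist of the other far sensors. For these, $N_r(g(s))$ misses $B$ by condition 1. Define
$$A'=\Big(A\setminus\bigcup_{s\in F_A}N_r(s)\Big)\cup\bigcup_{s\in F_A}N_r(g(s)),$$
and define $B'$ from $B$ and $F_B$ in the same way. The balls added to $A$ are disjoint from $A$ and from each other. Each is at least as large as the ball it replaces, so $|A'|\ge a$. Likewise $|B'|\ge b$.

Every added point is at distance more than $r$ from $S$. A far sensor is therefore at distance more than $r$ from $A'$ or from $B'$. Now let $s\in S$ not be far. If its nearest point in $A'$ or in $B'$ is an added one, then $d(s,A')+d(s,B')>r$. If not, this sum is at least $d(s,A)+d(s,B)>t$. Thus $\Gamma(S)>t$. ■

**Corollary 3.6** *If $r\ge\Gamma^*$, then $\Gamma(G_r)\le9r$.*

**Proof.** Otherwise some pair $(A,B)$ of the required sizes has $d(g,A)+d(g,B)>9r$ for all $g\in G_r$. It satisfies both conditions of Lemma 3.5 with $t=r$, so $\Gamma^*>r$. ■

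#### 3.3.2 Choosing the radius

Ordinarily, one would try all radii and keep the best set. Here that would require evaluating $\Gamma$, which is a maximum over exponentially many pairs. We use an approximate test instead.

For $r>0$, let $C_r=\{v:d(v,G_r)\le5r\}$ and $z=n-|C_r|$. Let $d_r$ be the shortest-path metric obtained from $d$ by making every step within a ball $N_r(g)$, $g\in G_r$, cost 0. Then
$$d_r(u,v)\le d(u,v)\le2d_r(u,v)+2r. \tag{1}$$
To see the second inequality, take a shortest path that makes at most one free step in each ball, and $h$ free steps in all. Each free step saves at most $2r$. Distinct balls are more than $2r$ apart, so $d_r(u,v)\ge2r(h-1)$, and (1) follows.

Define $\sigma(r)=\mathrm{Sep}(C_r,d_r;a-z,b-z)$. This is $\infty$ if $a\le z$ or $b\le z$.

**Lemma 3.7** *$\Gamma^*\ge\min(r,\sigma(r))$, and $\Gamma(G_r)\le2\sigma(r)+12r$.*

**Proof.** Let $(A_0,B_0)$ attain $\sigma(r)$, and let $0\le t<\min(r,\sigma(r))$. Add $V\setminus C_r$ to both sets, obtaining $A$ and $B$ of sizes at least $a$ and $b$.

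Each ball $N_r(g)$ lies in $C_r$ and has $d_r$-diameter 0, so condition 1 of Lemma 3.5 holds. Suppose that $d(v,G_r)\le4r$ and $d(v,A)+d(v,B)\le t$. The points of $A$ and $B$ nearest to $v$ then lie in $C_r$, giving $d_r(A_0,B_0)\le t$, a contradiction. So condition 2 holds, and $\Gamma^*>t$. This proves the first claim.

For the second, let $(A,B)$ attain $\Gamma(G_r)$. The sets $A\cap C_r$ and $B\cap C_r$ have sizes at least $a-z$ and $b-z$. For $i\in A\cap C_r$ and $j\in B\cap C_r$, choose $g\in G_r$ within $5r$ of $i$. By (1),
$$\Gamma(G_r)\le d(g,i)+d(g,j)\le10r+d(i,j)\le12r+2d_r(i,j).$$
Minimizing over $i$ and $j$ proves the claim. ■

We estimate $\sigma(r)$ with the following theorem, which is proved in Section 3.3.3.

**Theorem 3.8** *There are an absolute constant $K$ and a randomized algorithm with the following property. Its input is a finite metric space $(C,d)$, integers $1\le a',b'\le|C|$, numbers $t,\delta>0$, and a set $G\subseteq C$ with $|G|\le k$ and $d(v,G)\le5Lt$ for all $v\in C$. It either fails, or returns $A,B\subseteq C$ with $|A|\ge a'$, $|B|\ge b'$ and $d(A,B)>t$.*

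*If $\mathrm{Sep}(C,d;a',b')>KLt$, it fails with probability at most $\delta$. Its expected running time is polynomial in the input size and $\log(1/\delta)$.*

**Proof of Theorem 3.3.** We may assume that $c\le n$ and that some distance is positive. Let $d_{\min}$ be the smallest positive distance. Put $\lambda=\lceil L^{1/(c+1)}\rceil$, so that $2\le\lambda\le L\le\lambda^{c+1}$.

A radius $r$ *passes* if $a\le z$ or $b\le z$. Otherwise, it passes if the algorithm of Theorem 3.8 succeeds on $(C_r,d_r)$ with sizes $a-z$ and $b-z$, the set $G_r$, and $t=r/\lambda$. This input is admissible because $5r\le5Lt$. A radius that passes has $\sigma(r)>r/\lambda$.

Start from $r_0=d_{\min}/((2K+13)\lambda^c)$, and double the radius until it does not pass. This happens at the latest when it reaches the diameter of $V$, since then $z=0$ and $\sigma(r)=0$. With $r$ the final radius, output
$$U=G_r\cup G_{\lambda r}\cup\dots\cup G_{\lambda^{c-1}r}.$$

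There are polynomially many tests, and we divide the failure probability $\delta$ among them. With probability at least $1-\delta$, the final radius has $\sigma(r)\le KLr/\lambda\le K\lambda^cr$. Lemma 3.7 then gives
$$\Gamma(U)\le\Gamma(G_r)\le(2K+12)\lambda^cr. \tag{2}$$

If $r=r_0$, then $\Gamma(U)<d_{\min}$. Since $\Gamma(U)$ is a sum of two distances, it is 0. Otherwise $r/2$ passed, and Lemma 3.7 gives $\Gamma^*\ge r/(2\lambda)$. There are two cases.

If $\Gamma^*>\lambda^{c-1}r$, then (2) gives $\Gamma(U)\le(2K+12)\lambda\Gamma^*$.

If $\Gamma^*\le\lambda^{c-1}r$, take the least $j\ge0$ with $\lambda^jr\ge\Gamma^*$. Then $j<c$ and $\lambda^jr\le2\lambda\Gamma^*$. By Corollary 3.6, $\Gamma(U)\le\Gamma(G_{\lambda^jr})\le18\lambda\Gamma^*$.

In both cases, the ratio is $O(\lambda)$. ■

#### 3.3.3 The separation algorithm

We now work in the space $(C,d)$ of Theorem 3.8, scaled so that $t=1$. Let $m=|C|$.

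Given weights $p:C\to[1,\infty)$, form a multigraph on $C$. For every $w\in C$ and every pair $u,u'\in N_{10L}(w)$, it has a *link* between $u$ and $u'$, *owned* by $w$, of length $p(w)d(u,u')$. Let $\ell$ denote shortest-path distance in this multigraph. The component of a point $v$ contains $N_1(v)$ and the point of $G$ nearest to $v$.

A *labeled forest* has one rooted tree for each component. Its nodes are labeled by points of $G$ from that component, and each point of the component is placed at a leaf. The length of a tree edge is the $\ell$-distance between its labels. We write $T_v$ for the smallest subtree containing the leaves of all points of $N_1(v)$.

**Lemma 3.9** *There is an absolute constant $\kappa\ge1$ such that, for any weights $p$, one can sample in expected polynomial time a labeled forest with these properties:*

1. *It has at most $2m$ edges.*
2. *Every point is within $d$-distance $7L$ of the label of its leaf.*
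3. *For every $v$, the expected length of $T_v$ is at most $\kappa L\,p(v)$.*

**Proof.** We treat each component separately, with $G$ restricted to it. Choose the least $J$ such that $2^J$ bounds all weights and the $\ell$-diameter. For each point $u$, let
$$j(u)=\Big\lceil\log_2\min_{w\in N_1(u)}p(w)\Big\rceil.$$
Draw independent exponential variables $X_{j,g}$ of rate 1, for $j\in\{0,\dots,J,*\}$ and $g\in G$, generating their bits as comparisons require. Define
$$\chi_j(u)=\arg\min_g\big(2^{-j}\ell(u,g)+\ln X_{j,g}\big),\qquad \chi_*(u)=\arg\min_g\big(d(u,g)+\ln X_{*,g}\big).$$

The *word* of $u$ is $(\chi_J(u),\chi_{J-1}(u),\dots,\chi_{j(u)}(u),\chi_*(u))$, with its last letter marked. The nodes of the tree are the prefixes of these words. Each is labeled by its last letter, and the root gets an arbitrary fixed label. We place $u$ at its word, which is a leaf. Suppressing non-root nodes with one child gives property 1 and lengthens no $T_v$, so we analyze the tree before this step.

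With probability at least $1/2$, all $X_{*,g}$ lie in $[1/(4k),4k]$. We resample until this holds. Then $d(u,\chi_*(u))\le5L+2\ln4k\le7L$, which is property 2. The conditioning at most doubles any probability, so the probabilities below are computed without it.

*Local scales.* Fix $v$. Let $i_0$ and $i_1$ be the least and greatest values of $j(u)$ on $N_1(v)$. We have $2^{i_1}\le2p(v)$, since $v\in N_1(u)$ for each such $u$. Also, some $w$ with $d(v,w)\le2$ has $p(w)\le2^{i_0}$. Its links show that
$$\ell(v,u)\le2^{i_0}d(v,u)\quad\text{whenever }d(v,u)\le8L. \tag{3}$$

The letter $\chi_j(v)$ is the winner of a race between exponential variables of rates $\exp(-2^{-j}\ell(v,g))$. Its distribution $\pi_j$ is therefore proportional to these rates. Let $\mu_j=\sum_g\pi_j(g)\ell(v,g)$.

The function $F(y)=-\ln\sum_ge^{-y\ell(v,g)}$ is non-decreasing and concave, with $F'(2^{-j})=\mu_j$. Hence $2^{-j-1}\mu_j\le F(2^{-j})-F(2^{-j-1})$. Summing and using (3),
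$$\sum_{j=i_0}^J2^{-j}\mu_j\le2\big(F(2^{-i_0})-F(0)\big)\le2\big(2^{-i_0}\ell(v,G)+\ln k\big)\le12L. \tag{4}$$

*Letters seen in the ball.* For $j\ge i_0$, let $M_j=\{\chi_j(u):u\in N_1(v)\}$ and $\varepsilon_j=2^{i_0+1-j}$. By (3), moving from $v$ to a point of $N_1(v)$ changes each expression in the definition of $\chi_j$ by at most $\varepsilon_j/2$.

So if $g\in M_j$, then $g$ wins the race at $v$ after its variable is divided by $e^{\varepsilon_j}$. If $g$ wins even after its variable is multiplied by $e^{\varepsilon_j}$, then $M_j=\{g\}$. Consequently,
$$\Pr[g\in M_j]\le e^{\varepsilon_j}\pi_j(g),\qquad \Pr[M_j=\{g\}]\ge e^{-\varepsilon_j}\pi_j(g). \tag{5}$$
The same holds at level $*$, with $\varepsilon_*=2$. Note that $\eta_j:=\sum_{i=j}^J\varepsilon_i\le4\cdot2^{i_0-j}\le4$.

*Edges into unmarked nodes.* Consider a prefix $\omega=(g_J,\dots,g_j)$, and put $\pi(\omega)=\prod_{i=j}^J\pi_i(g_i)$. The edge into $\omega$ belongs to $T_v$ only if some, but not all, words of $N_1(v)$ begin with $\omega$. This requires $j\ge i_0$ and $g_i\in M_i$ for all $i\ge j$. By (5) and independence, its probability is at most $e^{\eta_j}\pi(\omega)$.

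If $j\ge i_1$, we can exclude the event that $M_i=\{g_i\}$ for all $i\ge j$, because then all these words begin with $\omega$. The bound improves to $(e^{\eta_j}-e^{-\eta_j})\pi(\omega)$. In either case, it is $O(2^{i_1-j})\pi(\omega)$.

The edge has length at most $\ell(v,g_j)+\ell(v,g_{j+1})$, where $g_{J+1}$ is the label of the root. Put $\mu_{J+1}=\ell(v,g_{J+1})\le2^J$. By (4), the expected total length of these edges is at most
$$O(2^{i_1})\sum_{j=i_0}^J2^{-j}(\mu_j+\mu_{j+1})=O(2^{i_1}L).$$

*Edges into leaves.* The edge into a leaf $(\omega,g_*)$ can belong to $T_v$ only if $\omega$ ends at a level $j\in[i_0,i_1]$. By (5), it does so with probability at most $e^6\pi(\omega)\pi_*(g_*)$. When it does, property 2 gives $d(v,g_*)\le7L+1$. By (3), its length is then at most $\ell(v,g_j)+8L\cdot2^{i_0}$. These edges therefore contribute at most
$$O(1)\sum_{j=i_0}^{i_1}\big(\mu_j+L2^{i_0}\big)=O(2^{i_1}L),$$
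again by (4). Since $2^{i_1}\le2p(v)$, property 3 follows. ■

**Proof of Theorem 3.8.** Let $\zeta=m-a'-b'$. If $\zeta<0$, the separation distance is 0, and the algorithm may fail. Assume that $\zeta\ge0$.

*Building the forests.* The *capacity* of a forest edge $e$ is the number of points $v$ with $e\in T_v$. Route $e$ along a simple shortest path of links between its labels. For each link $uu'$ on this path, charge its owner $d(u,u')$ times the capacity of $e$. Let $\mathrm{load}(w)$ be the total charge to $w$. By Lemma 3.9,
$$\mathbb E\sum_wp(w)\,\mathrm{load}(w)=\mathbb E\sum_v\mathrm{length}(T_v)\le\kappa L\sum_vp(v).$$
There are at most $2m$ edges, each of capacity at most $m$ and routed over at most $m$ links. Every link has $d(u,u')\le20L$. So every load is at most $\Lambda=40Lm^3$.

Start with $p\equiv1$, and perform $\tau\Lambda$ rounds, where $\tau=\lceil\ln(m/\delta)\rceil$. In each round, sample a forest and multiply every $p(w)$ by $1+\mathrm{load}(w)/\Lambda$. The expected final total weight is at most $me^{\kappa L\tau}$. By Markov's inequality, with probability at least $1-\delta$, all final weights are at most $e^{(\kappa L+1)\tau}$. Since $1+y\ge2^y$ on $[0,1]$, every point then has average load at most
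$$(\kappa L+1)/\ln2\le3\kappa L. \tag{6}$$

*Finding the sets.* Call a red/blue coloring of the nodes of a forest *feasible* if at least $a'$ points lie at red leaves and at least $b'$ lie at blue leaves. Its *cost* is the total capacity of the edges whose ends differ in color. We find a cheapest feasible coloring of each forest by dynamic programming. The state records the color of a node and the number of red points below it. The algorithm fails unless some coloring costs at most $\zeta/2$.

Given such a coloring, call $v$ a *boundary point* if $N_1(v)$ contains points of both colors. Then $T_v$ contains a bichromatic edge, so there are at most $\zeta/2$ boundary points. The surpluses of the two colors over $a'$ and $b'$ sum to $\zeta$, so one of them is at least $\zeta/2$. Delete the boundary points of that color. The remaining red and blue sets have the required sizes and are at distance more than 1.

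*A cheap coloring exists.* Put $K=30\kappa$ and $R=10\kappa L$. Suppose that $d(A^*,B^*)>KL=3R$, where $|A^*|=a'$ and $|B^*|=b'$. The set $Z=C\setminus(A^*\cup B^*)$ has $\zeta$ points.

Choose $\theta$ uniformly from $(R,2R)$, and color a node red if its label is within $\theta$ of $A^*$. By property 2, the points of $A^*$ are red and those of $B^*$ are blue. The coloring is thus feasible in every forest.

Let $h(u)$ be $d(u,A^*)$ clipped to the interval $[R,2R]$. An edge with labels $g,g'$ is bichromatic with probability $|h(g)-h(g')|/R$. Along a link $uu'$, the function $h$ changes by at most $d(u,u')$. If the owner of the link is in $A^*$ or $B^*$, it does not change at all, because both ends are within $10L\le R$ of the owner.

The expected cost in any one forest is therefore at most $\frac1R\sum_{w\in Z}\mathrm{load}(w)$. By (6), the average of this bound over the forests is at most $3\kappa L\zeta/R\le\zeta/2$. Hence the algorithm succeeds. ■

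## 4 Hardness Results

We show that the median is harder than the average and the maximum. In this section, graphs have positive integer vertex masses $m_v$ and edge weights $w_e$, written in unary. A *bisection* splits the vertices into two sides of equal mass. We consider only graphs that have one, and write $\beta(H)$ for the least weight cut by a bisection of $H$.

The Small-Set Expansion Hypothesis [15] asserts that for every $\eta>0$, there is a $\rho>0$ for which the following two cases are NP-hard to distinguish: some vertex set of volume $\rho$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. We use only the following consequence, due to Raghavendra et al. [16, Theorem 3.5 and Corollary 3.6].

> **(B)** For every constant $\gamma$, a formula can be mapped in polynomial time to a graph $H$ and an integer $h\ge1$, such that $\beta(H)\le h$ if the formula is satisfiable and $\beta(H)\ge\gamma h$ otherwise.

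Their lower bound holds for all approximately balanced cuts. Masses and weights can therefore be rounded to polynomial size, with isolated unit masses added to restore exact balance.

**Theorem 4.1**

1. *Assume (B). For all constants $\alpha,c\ge1$, no polynomial-time algorithm achieves ratio $\alpha$ for the median with $ck$ sensors, unless $\mathrm P=\mathrm{NP}$. The same holds for randomized algorithms with success probability $2/3$, unless $\mathrm{RP}=\mathrm{NP}$.*
2. *Unconditionally, let $\alpha(n)=O(\log n)$ be non-decreasing. An $\alpha(n)$-approximation for the median with $k$ sensors yields an $O(\alpha(N^{O(1)})^2)$-approximation of $\beta(H)$ for graphs of size $N$.*

By part 2, a ratio of $o(\sqrt{\log n})$ for the median would improve on Räcke's $O(\log N)$ bound [14] for the value of Minimum Bisection.

### 4.1 From Graphs to Sensors

Take a graph $H$ with $\beta=\beta(H)\ge1$, and positive integers $D_i,W_i$ for $i=1,\dots,M$. Let $P=\max_iD_i$.

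Replace each edge by a path of unit steps with $2P$ interior locations. Add two isolated *hubs* and one isolated *spare* location. The locations so far form the *core*; let $Q$ be their number. For each $i$, add *group $i$*, consisting of $4Q$ new locations. Join $2Q$ of them to each hub by edges of length $D_i$. Distances are shortest-path distances, truncated at $P$.

Place $Qw_e$ sensors at each interior location of an edge $e$, and $W_i$ sensors at each location of group $i$. Place one sensor at each hub and one at the spare. Let $\Xi$ be the number of sensors placed so far, and let $\Theta=2\Xi+1$. At each vertex $v$, place $\Theta m_v-QP\sum_{e\ni v}w_e$ sensors. This number exceeds $\Xi$, and $v$ together with the nearer halves of its paths holds exactly $\Theta m_v$ sensors.

The total is odd, say $n=2n_0+1$, so the median has $a=b=n_0+1$. Set $k=5Q$. A sample *attends* a group if it has sensors at $3Q$ or more of the group's locations.

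**Lemma 4.2** *For every $j$,*

1. *if $S$ does not attend group $j$, then $\Gamma(S)\ge\min(D_j,W_j/(2\beta))$;*
2. *$\Gamma^*\le1+2\max_{i<j}D_i+\frac4\beta\sum_{i>j}W_i$, where an empty maximum is 0.*

**Proof.** For the first claim, some hub has more than $Q/2$ unsampled locations of group $j$. Fix a minimum bisection. Let $B$ consist of the sensors on one side with its half-paths, at this hub and all locations joined to it, and at the spare. Then $|B|=n_0+1$.

Let $t=\min(D_j,1+\lfloor W_j/(2\beta)\rfloor)$. Obtain $A_0$ from $V\setminus B$ by deleting, on each cut path, the $t-1$ locations closest to the midpoint. Then $d(A_0,B)\ge t$, and at most $QW_j/2$ sensors were deleted.

Form $A$ by adding to $A_0$ the sensors at the unsampled locations above. There are more than $QW_j/2$ of them, so $|A|\ge n_0+1$. They are at distance at least $D_j\ge t$ from $S$. Thus $d(s,A)+d(s,B)\ge t$ for every $s\in S$.

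For the second claim, let $S$ have one sensor at each location of the core and of group $j$. Let $(A,B)$ attain $\Gamma(S)$. Let $Y$ be the set of sensors in the groups $i>j$, and put $A_0=A\setminus Y$ and $B_0=B\setminus Y$. Both sets are nonempty; let $t=d(A_0,B_0)$. Every sensor outside $Y$ is within $\max_{i<j}D_i$ of $S$, so $\Gamma(S)\le t+2\max_{i<j}D_i$.

We may assume that $t>1$. Then $A_0$ and $B_0$ are disjoint, so fewer than $|Y|\le\Xi$ sensors lie outside $A_0\cup B_0\cup Y$. Each vertex location therefore meets exactly one of $A_0$ and $B_0$.

This partition of the vertices is a bisection. Indeed, let $\bar m$ be the total mass and $m'$ the mass meeting $A_0$. Then $\Theta\bar m/2<|A|\le\Theta m'+\Xi$, which forces $m'\ge\bar m/2$. The same argument applies to $B_0$.

Every cut path has interior locations at each distance $1,\dots,t-1$ from $A_0$. These meet neither $A_0$ nor $B_0$. Hence $Q\beta(t-1)\le|Y|=4Q\sum_{i>j}W_i$, and the claim follows. ■

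### 4.2 Inapproximability

To handle algorithms that use extra sensors, we combine several graphs into one.

**Lemma 4.3** *For fixed $M\ge2$, graphs $H_1,\dots,H_M$ can be combined in polynomial time into a graph $H$ with $\beta(H)=\min_i\beta(H_i)$.*

**Proof.** Let $n_i$ be the total mass of $H_i$. Put $\nu_i=(2\max_jn_j+1)^i$ and $s_j=\sum_{i\ne j}n_i\nu_i$, and let $T=1+2\sum_in_i\nu_i+2\sum_js_j$. Take the disjoint union of the graphs, multiplying the masses in $H_i$ by $2\nu_i$. Add isolated *selectors* of masses $T+s_1,\dots,T+s_M$, and an isolated *anchor* of mass $(M-2)T+\sum_js_j$.

Give the two sides of a partition opposite signs, with the anchor negative. Let $y_i\in[-n_i,n_i]$ be the signed original mass of $H_i$, and let $\epsilon_j$ be the sign of selector $j$. The partition is a bisection exactly when
$$2\sum_iy_i\nu_i+T\Big(\sum_j\epsilon_j-M+2\Big)+\sum_j(\epsilon_j-1)s_j=0.$$
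By the choice of $T$, exactly one selector $j$ must be negative. The equation becomes $y_j\nu_j+\sum_{i\ne j}(y_i-n_i)\nu_i=0$. Its coefficients are integers smaller in absolute value than the base $\nu_1$, so they all vanish.

Thus a bisection of $H$ bisects one graph $H_j$ and cuts no other. Conversely, every bisection of every $H_j$ extends to $H$ in this way. ■

**Proof of Theorem 4.1.** We begin with part 2. We may assume that $\beta\ge1$, since testing $\beta=0$ is a unary subset-sum problem on the components. Take an integer $h\le\sum_ew_e$, and let $\lambda=\lfloor9\alpha\rfloor+1$. Here $\alpha$ is evaluated at a polynomial in $N$ that bounds the number of sensors. Use two groups, with
$$D_1=\lambda,\quad W_1=2\lambda\sum_ew_e,\quad D_2=\lambda^2,\quad W_2=2\lambda^2h.$$

If $\beta\ge\lambda^2h$, Lemma 4.2 gives $\Gamma^*\le9$, while a sample not attending group 1 has $\Gamma\ge\lambda$. If $\beta\le h$, it gives $\Gamma^*\le3\lambda$, while a sample not attending group 2 has $\Gamma\ge\lambda^2$. No set of $5Q$ sensors attends both groups. An $\alpha$-approximate sample therefore distinguishes the two cases. Trying all $h$ estimates $\beta$ within a factor $O(\lambda^2)$.

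For part 1, assume that $c$ is an integer. Let $M=4c$, and fix an integer $\lambda>44\alpha$. Suppose we are given formulas $\varphi_1,\dots,\varphi_M$, and let $j$ be the largest index of a satisfiable one. We show how to find an index different from $j$.

Apply (B) to each formula, with $\gamma=\lambda^{2M}$. Scale the edge weights so that the graphs $H_i$ share one threshold $h$, divisible by the square of each total mass $n_i$. In $H_i$, add weight $4hm_um_v/n_i^2$ between every pair of vertices $u,v$. This adds exactly $h$ to every bisection. Multiply the weights of $H_i$ by $\lambda^{2M-2i}$, and combine the graphs by Lemma 4.3. The result satisfies
$$h\lambda^{2M-2j}\le\beta\le2h\lambda^{2M-2j}.$$

Now take $D_i=\lambda^i$ and $W_i=h\lambda^{2M-i}$. Lemma 4.2 gives $\Gamma^*\le11\lambda^{j-1}$, while a sample not attending group $j$ has $\Gamma\ge\lambda^j/4$. An $\alpha$-approximate sample must therefore attend group $j$. A sample of $ck$ sensors attends at most $5c/3<M/2$ groups, and we return the index of an unattended one. For a randomized algorithm, we repeat it and return the least frequently attended group. With high probability, this is not $j$.

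We can now decide whether a formula $\varphi$ is satisfiable. Maintain a set $I$ of assignments, initially all of them, in lexicographic order. While $|I|\ge M$, split $I$ into $M$ consecutive parts $I_i$ of nearly equal size. Let $\varphi_i$ express that an assignment satisfies $\varphi$ and lies in $I_i$. Delete the part whose index the procedure returns.

The last satisfying assignment, if there is one, is never deleted. Each round removes at least a $1/(2M)$ fraction of $I$, and adds at most one interval to its description. After polynomially many rounds, fewer than $M$ assignments remain, and we test them directly. ■

## 5 Conclusions

We have characterized the worst-case prediction error of every monotone aggregate, and shown how to select sensors for every order statistic. For the median, a constant ratio is achievable with $O(k\log\log k)$ sensors and, assuming Small-Set Expansion, is not achievable with $O(k)$.

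With exactly $k$ sensors, a gap remains between this conditional lower bound and the ratio $O(\sqrt{\log k})$. It would also be useful to derandomize Lemma 3.9, which is the only source of randomness in the algorithm.

Finally, Theorem 3.2 covers more aggregates than our algorithm does. Trimmed means are a natural next case. Their error accumulates over many distance scales, while Lemma 3.5 compares samples at one scale at a time.
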